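# Recourse can defeat dynamically rescaled descent

Claude

*Autonomous unpublished manuscript*

**Abstract** Borwein and Luke proposed a descent method for the dual of basis pursuit in which the iterate and the active faces of the constraint box are multiplied by a number $\gamma\in[0,1]$ after every line search. If indices may leave the active set ("recourse"), then $\gamma=0$ gives orthogonal matching pursuit and $\gamma=1$ gives $\ell_1$ minimization. Both recover every $k$-sparse vector from noiseless data under a single restricted isometry condition of order $O(k)$. We show that the values in between share no such guarantee. For every $\delta>0$, every $K$, and every $\gamma<1$ sufficiently close to $1$, there are a $k$-sparse vector and a matrix with $\delta_{Kk}\le\delta$ for which the method returns a wrong answer. The example depends on $\gamma$, and in it many constraints become active simultaneously. In the positive direction, restricted isometry of order $O(k/(1-\gamma))$ suffices. Without recourse, order $O(k)$ suffices for every sequence of scalings.

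**Key words:** sparse recovery, dual descent, restricted isometry, orthogonal matching pursuit, inverse scale space

**AMS 2010 Subject Classification:** 65K10, 90C25, 94A12

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have unit columns $a_j$, and let $b=Ax^*$, where $x^*$ has at most $k$ nonzero entries. To find $x^*$, Borwein and Luke [1] apply steepest descent with exact line search to

$$\underset{y\in\mathbb R^m}{\text{minimize}}\quad -b^Ty\qquad\text{subject to}\quad |a_j^Ty|\le L_j,\quad j=1,\dots,n. \tag{1.1}$$

After each step they multiply $y$, and the weights $L_j$ of the active constraints, by a scaling $\gamma\in[0,1]$. They prove recovery under a mutual coherence condition.

Their method has two safeguards on $\gamma$. One keeps the direction orthogonal to the active columns, so that no index is ever released. The other, condition (1.25) of [1], makes the next index one that orthogonal matching pursuit would select. They call the resulting behavior *dogmatic*, and suggest in [1, Remark 1.4.7] a variant with *recourse*, which they do not analyze. We remove the restrictions on $\gamma$ and study both variants.

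### 1.1 The extreme scalings

For $\gamma=0$ both variants are orthogonal matching pursuit. Zhang [13] proved that this method recovers $x^*$ when the restricted isometry constant of Candès and Tao [4] satisfies $\delta_{31k}\le1/3$. Wang and Shim [12] improved the constants.

For $\gamma=1$ the variant with recourse is the adaptive inverse scale space method [2]; see also [7]. It returns an $\ell_1$ minimizer, which equals $x^*$ when $\delta_{2k}<\sqrt2-1$ [3]. The dogmatic variant with $\gamma=1$ is a dual form of least angle regression [5]. It is also the basic greedy inverse scale space method of Moeller and Zhang [10], who compare these flows with matching pursuit. We know of no restricted isometry analysis for $0<\gamma<1$.

### 1.2 The scalings in between

One restricted isometry condition thus covers both ends of the family. *Does one such condition cover the whole family?* The ability to correct mistakes might be expected to make this easier, but the opposite is true.

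Without recourse the answer is yes. If $\delta_{514k}\le1/3$, then every sequence of scalings recovers $x^*$ (Theorem 3.3). With recourse the same theorem gives recovery for each fixed $\gamma<1$, under a condition of order $O(k/(1-\gamma))$. Our main result, Theorem 4.7, shows that the dependence on $\gamma$ cannot be removed, however small the isometry constant and however large a fixed multiple of $k$ its order.

The counterexample uses the logarithmic growth of truncated Hilbert matrices, a classical device associated with Menshov [9] and with Kwapień and Pełczyński [6]. Rakhmanov's disproof of Steklov's conjecture [11] suggested looking for such growth in projections that are not nested. Widely separated scales are a familiar tool for forcing the course of an active set method, as in [8].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. The constant $\delta_s$ is the least $\delta$ such that $\big|\|Az\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for all $z$ with at most $s$ nonzero entries. The box $\prod_j[-L_j,L_j]$ is denoted by $R_L$, and its normal cone at $p$ by $N_{R_L}(p)$. The letter $C$ denotes absolute constants. Throughout, the data are noiseless and arithmetic is exact.

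## 2 Algorithms: descent with and without recourse

**Algorithm 2.1 (Dynamically Rescaled Descent without Safeguards)**

*Initialization:* Set $y^0=0$, $L^0=(1,\dots,1)$ and $\mathbb J^0=\emptyset$.

*Main iteration:* For $\nu=1,2,\dots$ do

- (Direction.) Let $x^\nu$ minimize $\|Ax-b\|$ over the cone
$$\mathcal K^\nu=\begin{cases}\{x\mid \operatorname{supp}x\subset\mathbb J^{\nu-1}\}&\text{(dogmatic variant)},\\ N_{R_{L^{\nu-1}}}(A^Ty^{\nu-1})&\text{(variant with recourse)}.\end{cases}$$
Set $d^\nu=b-Ax^\nu$. If $d^\nu=0$, return $x^\nu$.
- (Exact line search.) Let $\lambda_\nu$ be the largest number for which $\bar y^\nu=y^{\nu-1}+\lambda_\nu d^\nu$ satisfies $A^T\bar y^\nu\in R_{L^{\nu-1}}$. Set $\mathbb J^\nu=\{j\mid |a_j^T\bar y^\nu|=L_j^{\nu-1}\}$.
- (Rescaling.) Choose $\gamma_\nu\in[0,1]$ and set $y^\nu=\gamma_\nu\bar y^\nu$. Set $L_j^\nu=\gamma_\nu L_j^{\nu-1}$ for $j\in\mathbb J^\nu$, and $L_j^\nu=L_j^{\nu-1}$ otherwise.

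As in [1], all constraints reached in the same line search become active together. We write $e_\nu=\|d^\nu\|^2$. The direction is characterized by

$$x^\nu\in\mathcal K^\nu,\qquad (Ax^\nu)^Td^\nu=0,\qquad (Aw)^Td^\nu\le0\quad\text{for all }w\in\mathcal K^\nu. \tag{2.1}$$

**Lemma 2.2 (finite termination)** *Both variants terminate. If $d^\nu\ne0$, then*

1. *$b^Td^\nu=e_\nu$;*
2. *$x_j^\nu\ne0$ implies $a_j^Td^\nu=0$ and $j\in\mathbb J^\nu$;*
3. *$0<\|d^\nu-d^{\nu+1}\|^2\le e_\nu-e_{\nu+1}$.*

*Proof.* The cone $\mathcal K^\nu$ is a product of one-dimensional cones. Hence (2.1) gives the first two statements and shows that $d^\nu$ is a feasible direction. Since $d^\nu$ lies in the range of $A$, we have $0<\lambda_\nu<\infty$.

By the second statement, $x^\nu\in\mathcal K^{\nu+1}$. The upper bound in the third is therefore the usual inequality for projection onto a convex set. The constraint that stops the line search shows that $d^\nu$ violates (2.1) for $\mathcal K^{\nu+1}$, so $d^{\nu+1}\ne d^\nu$. Thus no cone occurs twice, and there are finitely many of them. ■

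## 3 Convergence to Sparse Solutions

For the dogmatic variant put $M=1$, with no restriction on the scalings. For the variant with recourse assume $\gamma_\nu\le\bar\gamma<1$ for all $\nu$, and put $M=(1+\bar\gamma)/(1-\bar\gamma)$. Define

$$\gamma_{l,\nu}=\gamma_l\cdots\gamma_{\nu-1}\quad(\gamma_{\nu,\nu}=1),\qquad \tau_\nu=\sum_{l\le\nu}\gamma_{l,\nu}\lambda_l,$$

and note that $\bar y^\nu=\sum_{l\le\nu}\gamma_{l,\nu}\lambda_ld^l$.

**Lemma 3.1 (counting active constraints)** *If $|\mathbb J^N|\ge s$, then*

$$s\le(1+\delta_s)M\sum_{l\le N}\tau_l^2(e_l-e_{l+1}).$$

*Proof.* Put $z^l=\bar y^l-\tau_ld^{l+1}$ and $\zeta^l=\tau_l(d^l-d^{l+1})$. Then $z^1=\zeta^1$ and $z^l=\gamma_{l-1}z^{l-1}+\zeta^l$. For $j\in\mathbb J^l$, (2.1) gives $(a_j^T\bar y^l)(a_j^Td^{l+1})\le0$, so $|a_j^Tz^l|\ge L_j^{l-1}$.

For each $j\in\mathbb J^N$, telescoping the squared weights gives

$$1=(L_j^{N-1})^2+\sum_{l<N:\ j\in\mathbb J^l}(1-\gamma_l^2)(L_j^{l-1})^2.$$

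Summing over $s$ such indices yields $s\le(1+\delta_s)Q$, where

$$Q=\|z^N\|^2+\sum_{l<N}(1-\gamma_l^2)\|z^l\|^2=\sum_{l\le N}\|\zeta^l\|^2+2\sum_{l<l'\le N}\gamma_{l,l'}(\zeta^l)^T\zeta^{l'}. \tag{3.1}$$

In the dogmatic variant the subspaces $A\mathcal K^l$ are nested, so the $\zeta^l$ are mutually orthogonal. With recourse we use $\gamma_{l,l'}\le\bar\gamma^{\,l'-l}$. In both cases $Q\le M\sum_l\|\zeta^l\|^2$, and Lemma 2.2 finishes the proof. ■

**Lemma 3.2 (decay of the residual)** *Suppose that $\alpha=1-\delta_{s+k}>0$ and that $|\mathbb J^l|\le s$ for all $l<N$. Then*

$$\sum_{l\le N}\tau_l^2(e_l-e_{l+1})\le 256\,k/\alpha.$$

*Proof.* For $0<t\le T=\max_{l\le N}\tau_l$, let $\nu(t)$ be the first index with $\tau_{\nu(t)}\ge t$, and put $e(t)=e_{\nu(t)}$. The sum to be estimated is at most $I=\int_0^T2t\,e(t)\,dt$.

Fix $t$ and write $\nu=\nu(t)$ and $\nu'=\nu(t/2)$. The point $Y(t)=\bar y^\nu-(\tau_\nu-t)d^\nu$ lies on the $\nu$th line search segment, so it is feasible. The vector

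$$D=Y(t)-\gamma_{\nu',\nu}Y(t/2)$$

is a nonnegative combination of $d^{\nu'},\dots,d^\nu$ whose coefficients sum to at least $t/2$. Hence $b^TD\ge t\,e(t)/2$.

Let $U_l=\{i\in\operatorname{supp}x^*\mid x_i^*x_i^l\le0\}$. We claim that

$$b^TD\le2\max_{\nu'\le l\le\nu}\|x^*_{U_l}\|_1. \tag{3.2}$$

In the dogmatic variant this holds because $\|A^TD\|_\infty\le2$ and $a_i^TD=0$ for $i\in\mathbb J^{\nu'-1}$.

With recourse, fix $i\in\operatorname{supp}x^*$ and follow the slack $L_i-\operatorname{sign}(x_i^*)a_i^Ty\in[0,2]$ from $Y(t/2)$ to $Y(t)$. It is initially zero unless $i\in U_{\nu'}$. The $l$th rescaling multiplies it by $\gamma_l$ and, if $i\notin\mathbb J^l$, adds at most $1-\gamma_l$. Moreover, $i\notin\mathbb J^l$ implies $i\in U_l$. Since the final slack is nonnegative,

$$\operatorname{sign}(x_i^*)\,a_i^TD\le2\gamma_{\nu',\nu}\mathbf 1_{i\in U_{\nu'}}+\sum_{\nu'\le l<\nu}(1-\gamma_l)\gamma_{l+1,\nu}\mathbf 1_{i\in U_l}.$$

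Multiply by $|x_i^*|$ and sum. As $\gamma_{\nu',\nu}+\sum_l(1-\gamma_l)\gamma_{l+1,\nu}=1$, we obtain (3.2).

For $\nu'\le l\le\nu$ we also have $\alpha\|x^*_{U_l}\|^2\le\alpha\|x^*-x^l\|^2\le e_l\le e(t/2)$. Therefore

$$e(t)\le\frac18\,e(t/2)+\sum_i\max\Big\{0,\ \frac{4|x_i^*|}{t}-\frac{\alpha|x_i^*|^2}{8}\Big\}.$$

Integration against $2t\,dt$ gives $I\le I/2+128k/\alpha$. ■

**Theorem 3.3 (exact recovery)** *Suppose that $\delta=\delta_{s+k}<1$ for an integer*

$$s>256\,\frac{1+\delta}{1-\delta}\,Mk.$$

*Then every active set has fewer than $s$ elements, and Algorithm 2.1 returns $x^*$. In particular:*

1. *If $\delta_{514k}\le1/3$, the dogmatic variant returns $x^*$ after fewer than $513k$ line searches, for any scalings in $[0,1]$.*
2. *If $\delta_{s+k}\le1/3$ for some $s>1024k/(1-\bar\gamma)$, the variant with recourse returns $x^*$ for any scalings in $[0,\bar\gamma]$.*

*Proof.* At the first $N$ with $|\mathbb J^N|\ge s$, Lemmas 3.1 and 3.2 would contradict the hypothesis. The returned vector therefore solves $Ax=b$ and has fewer than $s$ nonzero entries. It equals $x^*$ because $\delta_{s+k}<1$. In the dogmatic variant each line search enlarges the active set. ■

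## 4 Failure of Recourse

From now on we consider only the variant with recourse. The plan is to shrink the weights of far more than $k$ false columns while making little progress on the residual.

We arrange the false columns in pairs. Each pair has a *heavy* member of weight $1$ and a *light* member of tiny weight. The two are orthogonal, and their inner products with the true columns that steer the run are almost equal. Normally the light member is active. When its coefficient passes through zero, the heavy member can take its place, be rescaled, and hand the place back. The steering columns, called *drivers*, enter one per step. At the end the heavy weights are so small that a further true column, lying in the span of the heavy ones, can never become active.

### 4.1 Reductions

It is convenient to work with *weighted systems*, in which the columns need not be unit vectors and the initial weights are arbitrary positive numbers.

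**Lemma 4.1 (splitting)** *Consider a weighted system with Gram matrix $G$. For a large integer $\Lambda$, each column $a_j$ can be replaced by $m_j=\lceil(\Lambda L_j^0)^2\rceil$ unit columns of weight $1$, called its copies, with the following properties. The column $a_j$ is a positive multiple of the sum of its copies. At every iteration the copies are active exactly when $a_j$ is active in the original run. As $\Lambda\to\infty$, the new Gram matrix is*

$$I+\Pi^T(G-I)\Pi+o(1)$$

*in operator norm, where $(\Pi z)_j$ is $m_j^{-1/2}$ times the sum of $z$ over the copies of $a_j$.*

*Proof.* Take the copies $a_j/(\Lambda L_j^0)+w_{j,i}$, where $w_{j,1},\dots,w_{j,m_j}$ form a centered regular simplex in a new orthogonal space, scaled to give unit norm. The Gram matrix of the simplex is $1+o(1)$ times the projection onto vectors with sum zero. Also $\sqrt{m_j}/(\Lambda L_j^0)\to1$. This gives the formula.

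By induction, the old directions satisfy (2.1) for the new system, the new iterates are $\Lambda y^\nu$, and the copies have weights $L_j^\nu/L_j^0$. ■

We shall prescribe a run first and find its matrix afterwards.

**Definition 4.2 (script)** A *script* consists of finitely many indices $j$, with initial weights $L_j>0$ and positions $p_j=0$, and of steps $\nu=1,\dots,N$. Step $\nu$ has a factor $\kappa_\nu\in(0,1]$, a length $\ell_\nu>0$ and speeds $g_j^\nu$. An index is *on its face* if $p_j=L_j$. In each step every index does one of two things.

- It *rests*. Then it must start on its face, $g_j^\nu=0$, and both $p_j$ and $L_j$ are multiplied by $\kappa_\nu$.
- It *moves*. Then $L_j$ is unchanged and $p_j$ becomes $\kappa_\nu p_j+\ell_\nu g_j^\nu$, which must lie in $(-L_j,L_j]$. If it starts on its face, we require $g_j^\nu<0$.

A moving index *arrives* if it ends the step on its face.

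**Lemma 4.3 (constant scaling)** *Fix a script and $\omega\in(0,1)$. For $\gamma<1$ near $1$ there are speeds $g_j^\nu(\gamma)$, zero for resting indices and tending to $g_j^\nu$ as $\gamma\to1$, with the following property. Suppose that vectors $a_j,b,d^1,\dots,d^N$ satisfy*

$$a_j^Td^\nu=g_j^\nu(\gamma),\qquad b-d^\nu\in\operatorname{cone}\{a_j\mid j\text{ rests in step }\nu\}. \tag{4.1}$$

*Then one can adjoin "clock" columns in an orthogonal space, and add a combination of them to $b$, so that the run with constant scaling $\gamma$ begins with $N$ groups of iterations that follow the script:*

- *After the last line search of group $\nu$, the values $a_j^Ty$ and the weights are within $o(1)$ of the positions and weights after step $\nu$.*
- *After the earlier line searches of that group, $|a_j^Ty|$ exceeds its value at the start of the group by at most $o(1)$.*

*The Gram matrix of the clock is within $3\omega$ of $I$, and its squared initial weights sum to at most $1$.*

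*Proof.* Regard an iteration as a rescaling followed by a line search. Choose integers $n_\nu\ge1$ with $\gamma^{n_\nu}\to\kappa_\nu$. Replace step $\nu$ by $n_\nu$ iterations with the same speeds, the last of length $\ell_\nu$ and the others of length $(1-\gamma)^3$.

After discounting, the short iterations displace a position by $O((1-\gamma)^2)$ in total. An index starting off its face has slack at least $(1-\gamma)L_j$ after the first rescaling, so it stays inactive during them. An index leaving its face has its weight multiplied by $\gamma$ once, and is then inactive because its speed is negative.

Proceed by induction on $\nu$, adjusting the speed of each arriving index so that it arrives exactly. This is a linear equation whose coefficient tends to $\ell_\nu>0$. The adjustments therefore tend to zero, and all strict inequalities persist.

Let $\lambda_1,\dots,\lambda_{N'}$ be the lengths of all these iterations. Take new orthonormal vectors $o_1,\dots,o_{N'}$ and put $o_0=0$. The $i$th clock column is $o_i-\omega o_{i-1}$, with weight $\epsilon\omega^i\lambda_i$. Add $\epsilon\sum_i\omega^io_i$ to $b$, and take $\epsilon>0$ small.

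The cone of the first $i-1$ clock columns contains $o_1,\dots,o_{i-1}$. When these columns are active, the clock residual is therefore $\epsilon\sum_{l\ge i}\omega^lo_l$. It has inner product $\epsilon\omega^i$ with clock column $i$ and is orthogonal to the other clock columns. By (4.1), the sum of this residual and $d^\nu$ satisfies (2.1) throughout group $\nu$. Clock column $i$ stops the $i$th line search at exactly $\lambda_i$. ■

For $\sigma>0$ define

$$f_\sigma(a)=\max\{0,\ 1-\sigma\ln(1+|a|)\}.$$

**Lemma 4.4 (logarithmic cusp)** *The matrix $\big(f_\sigma(i-j)-f_\sigma(i+1-j)\big)_{j,i\in\mathbb Z}$ has norm at most $15\sigma$.*

*Proof.* For $a\ge0$ the numbers $b_a=f_\sigma(a)-f_\sigma(a+1)$ are nonincreasing and lie in $[0,\sigma/(a+1)]$. The symbol of the matrix has modulus $2|\sum_{a\ge0}b_a\sin((a+\frac12)\phi)|$. Let $0<\phi\le\pi$. The terms with $a<1/\phi$ contribute at most $(1+\pi)\sigma$ to the sum. By summation by parts, the rest contribute at most $\sigma\phi/\sin(\phi/2)\le\pi\sigma$. ■

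### 4.2 The script

Fix a small $\sigma>0$, and put $\omega=\sqrt\sigma$ and $h=\lceil e^{1/\sigma}\rceil$. Let $q$ be an integer that is large in terms of $\sigma$. There are $P=hq$ pairs. For $1\le j\le P$ define

$$r_j=2h+1-\lceil j/q\rceil,\qquad c_j(t)=f_\sigma(t-r_j).$$

Then $c_j(1)=c_j(3h+1)=0$, and comparison with an integral gives

$$\sum_jc_j(t)\le q\sum_{a\in\mathbb Z}f_\sigma(a)\le2\sigma P. \tag{4.2}$$

**Steps and coefficients.** There are $3h$ rounds. Round $t$ consists of the *forward* steps $(t,+,i)$ for $i=-P,\dots,P+1$, followed by the *backward* steps $(t,-,i)$ for $i=P+1,\dots,-P$. Thus $N=12h(P+1)$. With $\psi=f_{1/\ln P}$, the intended coefficient of pair $j$ is

$$\xi_j^{(t,+,i)}=c_j(t)\big(1-\psi(i-j)\big),\qquad \xi_j^{(t,-,i)}=c_j(t+1)\big(1-\psi(i-j)\big).$$

It vanishes when $i=j$. Put $\xi^{N+1}=0$.

**Drivers.** There is one driver for each step $l$. Call $(t,+,P+1)$ a *main* step. Put $\beta_l=\sqrt{\sigma q}$ for main steps and $\beta_l=(\ln P)^{-1/2}$ otherwise.

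Let $\pi(l)$ be the last main step before $l$, with $\pi(l)=0$ if there is none. Put $\omega_l=\omega$ for forward steps and $\omega_l=1$ for backward steps. Driver $l$ will have the speeds

$$g_l^\nu=\beta_l\big(\mathbf 1_{\nu\le l}-\omega_l\mathbf 1_{\nu\le\pi(l)}\big). \tag{4.3}$$

Let $E$ be the $P\times N$ matrix with columns $(\xi^l-\xi^{l+1})/\beta_l$. Let $B$ be the $N\times N$ matrix whose only nonzero entries are $B_{\pi(l),l}=\omega_l\beta_l/\beta_{\pi(l)}$, for $\pi(l)>0$. For large $q$,

$$\|E\|\le C\sqrt\sigma,\qquad \|B\|\le C\sqrt\sigma,\qquad \sum_l\beta_l^2\le4\sigma P. \tag{4.4}$$

To see this, note that the main columns of $E$ arise from a submatrix of the matrix in Lemma 4.4. Each row is repeated $q$ times, multiplied by a number in $[0,1]$, and divided by $\sqrt{\sigma q}$. Together these columns have norm at most $15\sqrt\sigma$. The other nonzero columns form $6h$ blocks, each of norm at most $15/\sqrt{\ln P}$ by the same lemma.

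The rows of $B$ have disjoint supports and squared norms at most $\omega^2+(4P+3)/(\sigma q\ln P)$. Finally, $\sum_l\beta_l^2\le3\sigma P+N/\ln P$. Letting $q$ grow with $h$ fixed proves (4.4). We now fix $q$, large enough that also $\sigma P\ge1$.

**Lemma 4.5 (exchanges within pairs)** *For small $\theta>0$ there is a script on the heavy, light and driver indices with the following properties, where $o(1)$ refers to $\theta\to0$.*

1. *In step $\nu$ at most one member of pair $j$ rests, and exactly one if $\xi_j^\nu>0$. A moving member has speed $\xi_j^\nu+o(1)$.*
2. *Driver $l$ has the speeds (4.3), arrives in step $l$, and rests afterwards. Its initial weight is at most $2\beta_l$.*
3. *Heavy index $j$ has initial weight $1$ and final weight less than $2\sigma$. In round $t$ its positions lie in $[0,c_j(t)+o(1)]$.*

*Proof.* Constants implied by $O(\cdot)$ may depend on $\sigma$ and $q$.

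Let $a^*<h$ be the largest integer with $f_\sigma(a^*)\ge\sigma$. Then $f_\sigma(a^*)<2\sigma$. On $[0,a^*]$ we have $f_\sigma f_\sigma''-(f_\sigma')^2=\sigma(f_\sigma-\sigma)/(1+a)^2\ge0$. Hence

$$\rho(a)=f_\sigma(a+1)/f_\sigma(a),\qquad a=0,\dots,a^*-1,$$

is nondecreasing. Extend it by $\rho(0)$ for $a<0$ and by $1$ for $a\ge a^*$. Pair $j$ will be *exchanged* in round $t$ when $0\le t-r_j\le a^*$.

**Lengths and factors.** The first step of each round has length $1$ and factor $\theta$. Every other step $(t,\pm,i)$ has length $\theta^{t+2(i+P)}$. The remaining forward steps have factor $1$. Step $(t,-,i)$ has factor $(1-\sqrt\theta)\hat\kappa_{t,i}$, where

$$\hat\kappa_{t,P+1}=\rho(t-r_P),\qquad \hat\kappa_{t,i}=\frac{\rho(t-r_{i-1})}{\rho(t-r_i)}\quad(2\le i\le P),\qquad \hat\kappa_{t,i}=1\quad(i\le1).$$

These numbers lie in $(0,1]$ because $r_i$ is nonincreasing, and

$$\prod_{i>j}\hat\kappa_{t,i}=\rho(t-r_j). \tag{4.5}$$

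Unless stated otherwise below, a moving member of pair $j$ has speed $\xi_j^\nu$.

**Light indices.** Light index $j$ has initial weight $\theta^{2(j+P)+2}$. Give it this same speed in the very first step, where $\xi_j=0$, so that it arrives. Afterwards it rests, except in the steps $(t,\pm,i)$ with $i\ge j$ of rounds in which its pair is exchanged.

In such a round, write $\ell$ for the common length of the steps $(t,\pm,j)$. The light weight has received $t-1$ factors $\theta$, and otherwise only factors bounded away from zero. It is therefore of exact order $\theta\ell$.

In step $(t,+,j)$ send the index to position $0$, using a negative speed of size $O(\theta)$. The steps with $i>j$ have total length $O(\theta^2\ell)$, so it stays off its face during them. In step $(t,-,j)$ let it arrive again, with speed $O(\theta)$. Both exceptional speeds occur where $\xi_j=0$.

**Heavy indices.** Heavy index $j$ rests only in the steps $(t,\pm,i)$ with $i>j$ of rounds in which its pair is exchanged. We show by induction that it starts such a round with weight $c_j(t)+o(1)$. This holds for $t=r_j$, when its weight is $1$.

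Give it speed $\theta$ in step $(t,+,j)$, and choose its speed in the first step of the round so that it arrives exactly in step $(t,+,j)$. The old position and the short steps contribute only $O(\theta)$, so the chosen speed is $c_j(t)+o(1)$. The intervening factors are $1$ and the speeds are nonnegative, so it does not arrive earlier.

By (4.5), resting multiplies its weight by $\rho(t-r_j)+o(1)$. This completes the induction and gives the final weight $f_\sigma(a^*)+o(1)$.

In step $(t,-,j)$ give it speed $-\theta$. The factor of that step opens a gap of at least $\sqrt\theta\,L_j$ to the face, and the rest of the round advances it by only $O(\theta)$. It thus stays off its face.

In rounds without an exchange its position is at most $c_j(t)+O(\theta)$. This is below its weight, since $c_j(t)<1$ for $t<r_j$, and $c_j(t)<f_\sigma(a^*)$ for $t>r_j+a^*$.

**Drivers.** Define the initial weight of driver $l$ to be its position after step $l$. We must check that its earlier positions are smaller.

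A forward driver has position at most $(1-\omega)\beta_l+O(\theta)$ in earlier rounds. In its own round the positions are $\beta_l+O(\theta)$ and strictly increasing. A backward driver has position $0$ through the main step of its round. After each later step $\nu\le l$ its position is $\beta_l\ell_\nu(1+O(\theta^2))$, and these numbers are strictly increasing. ■

### 4.3 The matrix

**Lemma 4.6 (realization)** *If $\sigma$ is small, there are $\theta>0$ and $\gamma_0<1$ such that the following holds for the script of Lemma 4.5 and every $\gamma\in(\gamma_0,1)$. There are vectors satisfying (4.1) for which the heavy and light columns are orthonormal and the full Gram matrix is within $C\sqrt\sigma$ of $I$. Moreover, $b$ is a combination of driver columns plus $\theta$ times the sum of the heavy columns.*

*Proof.* All limits are taken first as $\gamma\to1$ and then as $\theta\to0$. The dimensions are fixed.

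Let $F$ be the set of heavy and light indices. Define $x^\nu\in\mathbb R^F_+$ by assigning $\xi_j^\nu$ to a resting member of pair $j$ and $0$ to moving members. Put $u^\nu=x^\nu+g_F^\nu(\gamma)$. Let $x^{N+1}=u^{N+1}$ equal $\theta$ on heavy indices and $0$ on light ones. Write $\Delta x^l=x^l-x^{l+1}$, and similarly for $u$ and $\xi$.

In the limit, both entries of $u^\nu$ on pair $j$ equal $\xi_j^\nu$, while the two entries of $x^\nu$ sum to $\xi_j^\nu$. Consequently

$$(\Delta u^l)^T\Delta x^\nu\to(\Delta\xi^l)^T\Delta\xi^\nu. \tag{4.6}$$

The pairs were introduced to make this limit symmetric in $l$ and $\nu$.

Choose orthonormal columns $A_F$ and vectors $v_1,\dots,v_N$ such that

$$A_F^Tv_l=\frac{\Delta u^l}{\beta_l},\qquad v_l^Tv_\nu=\mathbf 1_{l=\nu}+\frac{(\Delta u^l)^T\Delta x^\nu}{\beta_l\beta_\nu}\quad(l\le\nu). \tag{4.7}$$

They exist because the prescribed Gram matrix tends to

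$$\begin{pmatrix}I&0&E\\0&I&E\\E^T&E^T&I+E^TE\end{pmatrix},$$

which is within $C\sqrt\sigma$ of $I$ by (4.4), and hence positive definite. Define

$$b=\sum_l\beta_lv_l+A_Fx^{N+1},\qquad d^\nu=\sum_{l\ge\nu}\big(\beta_lv_l-A_F\Delta x^l\big).$$

Telescoping gives

$$A_F^Td^\nu=u^\nu-x^\nu=g_F^\nu(\gamma),\qquad b-d^\nu=A_Fx^\nu+\sum_{l<\nu}\beta_lv_l. \tag{4.8}$$

By (4.7), $v_l^T(\beta_\nu v_\nu-A_F\Delta x^\nu)=\beta_l\mathbf 1_{l=\nu}$ for $l\le\nu$. For $l>\nu$ this quantity tends to zero by (4.6). The matrix $\Gamma=(v_l^Td^\nu)_{\nu,l}$ is therefore upper triangular and tends to $(\beta_l\mathbf 1_{\nu\le l})_{\nu,l}$.

Let $\hat\Gamma=(g_l^\nu(\gamma))_{\nu,l}$ be the matrix of driver speeds, which is also upper triangular. Put $W=\Gamma^{-1}\hat\Gamma$, and define the driver columns by

$$A_D=(v_1,\dots,v_N)\,W.$$

Their inner products with the $d^\nu$ form the matrix $\Gamma W=\hat\Gamma$, as required. By (4.3), $W\to I-B$. Together with (4.4), this gives the bound on the full Gram matrix.

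Finally,

$$\sum_{l<\nu}\beta_lv_l=A_DW^{-1}(\beta_l\mathbf 1_{l<\nu})_l.$$

The coefficient vector is supported on $l<\nu$, that is, on the resting drivers. Since $(I-B)^{-1}=\sum_{i\ge0}B^i$ and $B$ is nonnegative, its entries there have limits at least $\beta_l>0$. With (4.8), this proves the cone condition in (4.1). ■

**Theorem 4.7 (no recovery condition uniform in the scaling)** *For every $\delta\in(0,1)$ and every integer $K\ge2$ there is $\gamma_0<1$ with the following property. For each $\gamma\in(\gamma_0,1)$ there are an integer $k$, a full rank matrix $A\in\mathbb R^{m\times n}$ with unit columns and $m<n$, and a $k$-sparse vector $x^*$ such that*

$$\delta_{Kk}\le\delta,$$

*yet Algorithm 2.1 with recourse and constant scaling $\gamma$, applied to $b=Ax^*$, returns a vector different from $x^*$.*

*Proof.* Take the weighted system of Lemma 4.6, together with the clock of Lemma 4.3. Denote the heavy columns by $a_1,\dots,a_P$, and adjoin

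$$a_0=P^{-1/2}\sum_{j=1}^Pa_j\qquad\text{with initial weight }3\sigma\sqrt P.$$

Then $b$ is a combination of the drivers, the clock and $a_0$, and the coefficient of $a_0$ is $\theta\sqrt P\ne0$.

**The column $a_0$ is never active.** While the run follows the script, Lemmas 4.3 and 4.5 and (4.2) give

$$|a_0^Ty|\le2\sigma\sqrt P+o(1)<3\sigma\sqrt P,$$

provided $\theta$ is small and $\gamma_0$ is close enough to $1$. So adjoining $a_0$ does not affect this part of the run.

At the end of the script all heavy weights are below $2\sigma$. Weights never increase, so every later iterate satisfies

$$|a_0^Ty|\le P^{-1/2}\sum_{j=1}^PL_j<2\sigma\sqrt P.$$

Now apply Lemma 4.1, and let $A$ be the resulting matrix, written in an orthonormal basis of its column space. Its columns are dependent, so $m<n$. Let $x^*$ be the above representation of $b$, spread evenly over the copies. It is nonzero on the copies of $a_0$, which are never active. Hence the algorithm does not return $x^*$.

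**Sparsity.** Let $k$ be the total number of copies of the drivers, the clock and $a_0$. By Lemma 4.5 and (4.4), for large $\Lambda$,

$$k\le2\Lambda^2\Big(4\sum_l\beta_l^2+1+9\sigma^2P\Big)\le C\sigma P\Lambda^2.$$

**Restricted isometry.** Write the Gram matrix of the weighted system as $I+G_0+G_1$, where $G_0$ contains just the entries $P^{-1/2}$ between $a_0$ and the heavy columns. Since $a_0$ is a unit vector in the span of the orthonormal heavy columns, Lemmas 4.3 and 4.6 give $\|G_1\|\le C\sqrt\sigma$.

Each heavy column has exactly $\Lambda^2$ copies. If $z$ has at most $Kk$ nonzero entries, then

$$|(\Pi z)^TG_0\Pi z|\le2\|z\|\,\frac{\|z\|_1}{\Lambda\sqrt P}\le2\sqrt{\frac{Kk}{P\Lambda^2}}\,\|z\|^2\le C\sqrt{K\sigma}\,\|z\|^2.$$

The rows of $\Pi$ are orthonormal, so Lemma 4.1 yields $\delta_{Kk}\le C\sqrt{K\sigma}$ for large $\Lambda$. It suffices to choose $\sigma$ at the outset so that this is at most $\delta$. ■

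**Remark 4.8** Take $\delta=1/3$ and $K=514$. On the resulting matrix, every $k$-sparse vector is recovered by the variant with recourse for $\gamma=0$ and for $\gamma=1$, and by the dogmatic variant for every sequence of scalings. The failure thus needs both recourse and rescaling. The wrong answer has more than $513k$ nonzero entries, since its difference from $x^*$ lies in the kernel.

## 5 Comments and Conclusion

The two variants part company at the cross terms of (3.1). Without recourse, successive changes of the residual are orthogonal, and every loss of weight is paid for by a decrease of the residual. With recourse, many small changes can add up coherently, and heavy columns can be activated, rescaled and released at almost no cost. The algorithm can withdraw an index, but it never restores the weight that the index has lost.

Theorem 4.7 is qualitative. It proves that the required order, divided by $k$, is unbounded as $\gamma\uparrow1$, but the $\gamma_0$ it produces is extremely close to $1$. We do not claim that the factor $1/(1-\gamma)$ in Theorem 3.3 is sharp. The construction also relies on exact ties, and we have not shown that failure with a constant scaling persists for generic data. Noisy data, the number of iterations with recourse, and the entropic smoothing of [1] are not treated here.
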